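# Multi-Stage Distributionally Robust Chance Constraints for Non-Linear Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract** For a decision fixed in advance, a chance constraint over all distributions with given mean and covariance equals a robust constraint over an ellipsoid, provided that the constraint function is quasi-convex in the uncertainty. This paper asks whether that equivalence survives when decisions are taken in stages. We consider one continuous constraint, quasi-convex in the uncertainty, and deterministic policies with values in a fixed compact set, which may be discrete. Our main result is a separation theorem for policies: if some policy is safe on an $\ell_q$ ball, then some policy is safe on a "half-space" whose unit normal is chosen stage by stage, ahead of the observations. With three or more scalar stages, the $\ell_q$ norms are the only symmetric norms with this property. It follows that adjustable robust optimization over an ellipsoid is exactly equivalent to a multi-stage chance constraint over martingale differences whose conditional covariances are bounded by a scalar martingale. The radius depends on neither the dimension nor the horizon. We also obtain a fully polynomial approximation scheme for adaptive routing in layered networks with affine costs of non-negative mean. Finally, we show that the equivalence fails for probabilistic envelope constraints, for unconditional moment information, and for two joint constraints.

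**Keywords** Adjustable robust optimization · Chance constraints · Martingales · Probabilistic envelope constraints

## 1 Introduction

Let $x$ be a decision, and let $\delta\in\mathbb R^n$ be an uncertain parameter with mean zero and covariance $\Sigma\succ0$. The *distributionally robust chance constraint* (DRCC) at level $p\in(0,1)$ is

$$\inf_{\delta\sim(0,\Sigma)}\mathbb P[f(x,\delta)\ge\alpha]\ge p. \tag{1}$$

Extending the linear case [10] through an inequality of Marshall and Olkin [15], Yang and Xu [24] proved that for quasi-convex $f(x,\cdot)$, constraint (1) is equivalent to

$$f(x,y)\ge\alpha\quad\text{whenever } y^\top\Sigma^{-1}y<r,\qquad r\triangleq\frac p{1-p}. \tag{2}$$

The number $r$ does not involve the dimension, and for $n>r$ the ellipsoid may carry no probability at all. It gives protection because a convex failure set that misses it lies behind a hyperplane.

The examples in [24] are a portfolio with European options and a transportation problem with recourse. They suggest a question: what remains of the equivalence if the option can be exercised early, or the route is chosen while the costs are being revealed? The decision is then a policy $x(\cdot)$. The function $y\mapsto f(x(y),y)$ is no longer quasi-convex, and the hyperplane disappears.

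Two special cases follow from known results. A recourse decision taken after all observations can be maximized out, which preserves quasi-convexity. If $f$ is concave in $x$ on a convex compact set, Sion's theorem [20] shows that adaptivity does not help in (2). For discrete decisions taken *between* observations, the only general guarantee we know is the probability of the ellipsoid itself, which requires $r=n/(1-p)$.

Indeed, the dimension-free guarantees of robust optimization [3, 5, 6] concern failure sets that are convex once the decision has been substituted. In multi-stage problems they are applied through affine decision rules [2, 11]. Affine policies are also central in distributionally robust linear control [16, 21]. Fully adaptive policies have been studied for particular models, such as inventory control with martingale demand [22] and routing with independent arc costs [13].

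Our first contribution, in Section 3.1, restores the hyperplane. If some policy is safe on an $\ell_q$ ball of radius $\rho$, then another policy fails only where $\sum_ta_t^\top y_t\ge\rho$. Here $a$ has dual norm one, and $a_t$ is fixed before $y_t$ is seen. Unlike ordinary separation, this is not a property of all convex bodies: among symmetric norms with at least three scalar stages, it characterizes $\ell_q$. The proof combines the static separation argument (see, e.g., [5]) with robust dynamic programming [12]. The use of pathwise inequalities to obtain martingale tail bounds is familiar from [1, 18], and the convexifying effect of discrete recourse from [9].

Our second contribution, in Section 3.2, is an exact multi-stage version of the equivalence between (1) and (2), with the same $r$. The ambiguity set imposes the mean and variance conditions on linear forms with *predictable* coefficients, rather than only on those with constant coefficients. Section 3.3 turns this equivalence into an approximation scheme for adaptive routing.

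Finally, we determine how far the result extends. The probabilistic envelope theorem of [23, 24] has no multi-stage analogue for any strictly increasing envelope (Section 4). The single-stage Gaussian, elliptical and sub-Gaussian guarantees carry over, whereas unconditional moments give no dimension-free guarantee (Section 5). Two joint constraints do not admit one either (Section 6).

**Notation.** A vector $y\in\mathbb R^n$ is split into blocks $y_t\in\mathbb R^{n_t}$, $t=1,\dots,N$. The symbols $y_{<t}$, $y_{\le t}$ and $y_{>t}$ denote the corresponding groups of blocks. We write $|\cdot|$ for the Euclidean norm, $\|y\|_q$ for the $\ell_q$ norm of $(|y_1|,\dots,|y_N|)$, and $q^*$ for the conjugate exponent. The coordinate vectors are $e_j$, and $s_+=\max\{s,0\}$.

## 2 Formulation and Motivating Examples

Decisions and observations alternate in the order $x_0,\delta_1,x_1,\dots,\delta_N,x_N$. The sequence $x=(x_0,\dots,x_N)$ must belong to a set $\mathbb X$.

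**Assumption 1** *The set $\mathbb X$ is a non-empty compact subset of a Euclidean space and does not depend on $\delta$. The function $f:\mathbb X\times\mathbb R^n\to\mathbb R$ is continuous, and $f(x,\cdot)$ is quasi-convex for every $x\in\mathbb X$.*

No convexity in $x$ is required. We normalize $\Sigma=I$. In general one writes $\Sigma=LL^\top$ with $L$ lower triangular and works with the innovations $L^{-1}\delta$. This changes neither quasi-convexity nor the information available at each stage.

A *policy* is a Borel map $x:\mathbb R^n\to\mathbb X$ such that $x_t(y)$ depends only on $y_{\le t}$. It *fails* at $y$ if $f(x(y),y)<\alpha$, and it is *safe* on a set if it fails nowhere on that set. A *predictable weight* is a Borel map $a:\mathbb R^n\to\mathbb R^n$ such that $a_t(y)$ depends only on $y_{<t}$. We compare two requirements on a policy:

$$\textbf{Multi-Stage DRCC:}\qquad\inf_{\mathbb P\in\mathcal A_q}\mathbb P[f(x(\delta),\delta)\ge\alpha]\ge p; \tag{3}$$

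$$\textbf{Adjustable Robust Constraint:}\qquad f(x(y),y)\ge\alpha\quad\text{whenever }\|y\|_q<\rho. \tag{4}$$

The ambiguity set $\mathcal A_q$ consists of the square-integrable laws such that

$$\mathbb E[a(\delta)^\top\delta]=0,\qquad\mathbb E[(a(\delta)^\top\delta)^2]\le1 \tag{5}$$

for every predictable weight with $\|a(y)\|_{q^*}\le1$ for all $y$. For $q=2$ and constant weights, (5) says that the mean is zero and the covariance is at most $I$. The two main cases have a concrete description.

**Lemma 1** *Let $\lambda_t$ be the largest eigenvalue of $\mathbb E[\delta_t\delta_t^\top\mid\delta_{<t}]$. Every law in $\mathcal A_q$ satisfies $\mathbb E[\delta_t\mid\delta_{<t}]=0$ for all $t$. A square-integrable law with this property belongs to*

1. *$\mathcal A_1$ if and only if $\mathbb E\sum_t\lambda_t\le1$;*
2. *$\mathcal A_2$ if and only if $\lambda_t\le h_t$ for some martingale $h_t=h_t(\delta_{<t})$ with $h_1=1$.*

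*Moreover, $\mathcal A_q=\mathcal A_2$ for $q\ge2$.*

*Proof* See Appendix A. □

Thus $\mathcal A_2$ allows a volatility level that fluctuates without drift. It contains the centered laws with independent blocks and covariance at most $I$. It also contains the spherically symmetric laws with covariance $I$: take for $h_t$ the conditional second moment of the last coordinate. A third example is the exponentially weighted volatility model, in which a scalar $\delta_t$ has conditional variance $h_t$ and $h_{t+1}=(1-c)h_t+c\delta_t^2$.

### Example 1: Early Exercise

Let the price $S_{t,i}$ of asset $i$ at time $t$ be the exponential of an affine function of $\delta_{\le t}$. An investor with $k$ exercise rights and strike prices $c_i$ receives

$$f(x,\delta)=\sum_{t,i}x_{t,i}\,(S_{t,i}-c_i)_+,\qquad x_{t,i}\in\{0,1\},\quad\sum_{t,i}x_{t,i}\le k.$$

This function is convex in $\delta$, so Assumption 1 holds.

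### Example 2: Adaptive Routing

A directed graph has layers $V_0=\{v_0\},V_1,\dots,V_N$, and every node outside $V_N$ has an arc to the next layer. At $v\in V_{t-1}$, a vehicle observes $\delta_t$, chooses an arc $e=(v,w)$ with $w\in V_t$, and pays $\mu_e+g_e^\top\delta_t$. A cost that is revealed only after an arc has been chosen is modeled by subdividing arcs. We seek the smallest target that the total cost respects with worst-case probability $p$.

For instance, suppose that route $j\in\{1,\dots,m\}$ costs $\delta_{1,j}+\sigma\delta_{2,j}$. Theorem 3 below, with $q=2$, gives the target $\sqrt{r(1+\sigma^2)}$ if the route is chosen in advance, and $\sqrt{r(1/m+\sigma^2)}$ if it is chosen after $\delta_1$.

## 3 The Multi-Stage Chance Constraint

We first prove the separation theorem, which is deterministic. We then derive the equivalence of (3) and (4), and address computation.

### 3.1 Separation for Policies

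We use the following selection result [4, Proposition 7.33].

**Lemma 2** *Let $H$ be a metric space, $U$ a compact metric space, $C\subseteq H\times U$ closed, and $\phi:C\to[-\infty,\infty]$ upper semicontinuous. On the projection of $C$ to $H$, the maximum of $\phi(h,u)$ over $u$ is attained and is upper semicontinuous in $h$. A maximizer can be chosen as a Borel function of $h$.*

**Theorem 1** *Let Assumption 1 hold, $1\le q\le\infty$ and $\rho>0$. If a policy satisfies (4), then there are a policy $x^*$ with the same first decision and a predictable weight $a$ such that, for every $y\in\mathbb R^n$, we have $\|a(y)\|_{q^*}=1$ and*

$$f(x^*(y),y)<\alpha\quad\Longrightarrow\quad a(y)^\top y\ge\rho. \tag{6}$$

Conversely, (6) implies (4) by Hölder's inequality.

*Proof* *Step 1: a backward recursion.* Let $\mathbb X_t$ be the projection of $\mathbb X$ onto $(x_0,\dots,x_t)$. Let

$$U_t=\{(u,\beta)\in\mathbb R^{n_t}\times[0,\infty):\ \|(|u|,\beta)\|_{q^*}=1\},$$

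with the additional requirement $\beta=0$ when $t=N$. Set $D_N(x,y)=-\infty$ if $f(x,y)<\alpha$, and $D_N(x,y)=+\infty$ otherwise. For $t=N,\dots,1$, define

$$G_t(x_{<t},y_{\le t})=\max_{x_t:\ x_{\le t}\in\mathbb X_t}D_t(x_{\le t},y_{\le t}), \tag{7}$$

$$D_{t-1}(x_{<t},y_{<t})=\max_{(u,\beta)\in U_t}\ \inf_{(y_t,g)\in E_t}\,(u^\top y_t+\beta g), \tag{8}$$

where $E_t=\{(y_t,g)\in\mathbb R^{n_t}\times\mathbb R:\ g>G_t(x_{<t},y_{\le t})\}$ and $\inf\emptyset=+\infty$. One may think of $D_t$ as a signed distance to failure.

All these functions are upper semicontinuous, and the maxima have Borel maximizers. For $D_N$, semicontinuity follows from the continuity of $f$. Lemma 2 handles (7). If the infimum in (8) is less than a real number $c$, some $(y_t,g)\in E_t$ witnesses this, and the same point is a witness for all nearby $(x_{<t},y_{<t},u,\beta)$. So the infimum is upper semicontinuous, and Lemma 2 handles (8) as well.

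For fixed decisions, each function also has a convex strict epigraph in its $y$ arguments. For $D_N$ this is quasi-convexity. An attained maximum intersects strict epigraphs, and the index sets in (7) and (8) do not depend on $y$. The strict epigraph of the infimum in (8) is a projection of the convex set

$$\{(y_{<t},c,y_t,g):\ g>G_t(x_{<t},y_{\le t}),\ u^\top y_t+\beta g<c\}.$$

In particular, every $E_t$ is convex.

*Step 2: safety implies $D_0(x_0)\ge\rho$.* Fix any policy. We prove the following claim by backward induction: if $D_t<s$ at a history of this policy and $s>0$, then the policy fails on some continuation with $\|y_{>t}\|_q<s$. For $t=N$ this is the definition of $D_N$.

Suppose $D_{t-1}<s$, so that $E_t\ne\emptyset$. Assume that $E_t$ misses the open ball $\{\|(|y_t|,|g|)\|_q<s\}$. Separation then gives $(u,\beta)$ of dual norm one with $u^\top y_t+\beta g\ge s$ on $E_t$. Since $g$ can be increased freely in $E_t$, we have $\beta\ge0$. When $t=N$ it can also be decreased freely, so $\beta=0$. Hence $(u,\beta)\in U_t$ and $D_{t-1}\ge s$, a contradiction.

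We can therefore choose $(y_t,g)\in E_t$ and $s'>|g|$ with $\|(|y_t|,s')\|_q<s$. Whatever the policy does after $y_t$, we have $D_t\le G_t<s'$. The induction hypothesis, applied with $s'$, proves the claim. Taking $t=0$ shows that a policy satisfying (4) has $D_0(x_0)\ge\rho$.

*Step 3: the new policy.* Start from $x_0$, and let $x^*$ follow Borel maximizers in (7). Let $(u_t,\beta_t)$ be Borel maximizers in (8) along the resulting history; they depend only on $y_{<t}$. Define

$$a_t=\beta_1\cdots\beta_{t-1}u_t,\qquad M_N=0,\qquad M_{t-1}=u_t^\top y_t+\beta_tM_t. \tag{9}$$

Then $M_0=a^\top y$. Since $|u_N|=1$ and $(u_t,\beta_t)\in U_t$, backward induction shows that $(u_t,\beta_tu_{t+1},\beta_t\beta_{t+1}u_{t+2},\dots)$ has dual norm one for every $t$. In particular, $\|a\|_{q^*}=1$.

Suppose that $x^*$ fails at $y$. Then $D_N=-\infty\le M_N$. If $D_t\le M_t$, then $G_t=D_t\le M_t$, so $(y_t,g)\in E_t$ for every $g>M_t$. Letting $g\downarrow M_t$ in (8) gives $D_{t-1}\le M_{t-1}$. Consequently,

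$$a(y)^\top y=M_0\ge D_0(x_0)\ge\rho. \tag{10}$$

This proves (6). □

A convex set that misses the open unit ball of any norm can be separated from it, so one might expect Theorem 1 to hold for every norm. It does not. Say that a norm *separates policies* if, under Assumption 1, the existence of a policy safe on its open unit ball always implies (6) with $\rho=1$, for some policy and some predictable weight of dual norm at most one.

**Theorem 2** *Let $N\ge3$ and $n_1=\dots=n_N=1$. A norm that is invariant under permutations and sign changes separates policies if and only if it is a multiple of an $\ell_q$ norm, $1\le q\le\infty$.*

*Proof* See Appendix B. □

For example, separation fails for the polytope $\{\|y\|_\infty\le1,\ \|y\|_1\le\Gamma\}$ of [7] when $N\ge3$ and $1<\Gamma<N$.

### 3.2 Equivalence to Adjustable Robust Optimization

Theorem 1 bounds the failure probability from above. The matching laws are obtained by chaining the two-point laws that are extremal in Cantelli's inequality.

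**Lemma 3** *Let $1\le q\le2$. For every $y\in\mathbb R^n$, some law in $\mathcal A_q$ satisfies $\mathbb P[\delta=y]=1/(1+\|y\|_q^2)$. For $q=1$, it also satisfies $\mathbb E|\delta|^2\le1$.*

*Proof* We may assume $R=\|y\|_q>0$. Put $\Delta_t=|y_t|^qR^{2-q}$ and $c_t=1+\Delta_1+\dots+\Delta_t$, so that $c_0=1$ and $c_N=1+R^2$. If $\delta_{<t}=y_{<t}$ and $y_t\ne0$, let

$$\delta_t=\begin{cases}y_t&\text{with probability }c_{t-1}/c_t,\\-(c_{t-1}/\Delta_t)\,y_t&\text{with probability }\Delta_t/c_t.\end{cases}$$

In all other cases let $\delta_t=0$. The conditional means vanish, and $\mathbb P[\delta_{\le t}=y_{\le t}]=1/c_t$. In the non-trivial case, the conditional covariance is $(c_{t-1}/\Delta_t)y_ty_t^\top$. Hence, for a predictable weight with $\|a\|_{q^*}\le1$,

$$\mathbb E[(a(\delta)^\top\delta)^2]=\sum_{t:\,y_t\ne0}\frac{(a_t(y)^\top y_t)^2}{\Delta_t}\le\sum_{t:\,y_t\ne0}|a_t(y)|^2\Big(\frac{|y_t|}R\Big)^{2-q}\le1.$$

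The last step is Hölder's inequality with exponents $q^*/2$ and $q/(2-q)$. For $q=1$, we also have $\mathbb E|\delta|^2=\sum_t|y_t|/R=1$. □

**Theorem 3** *Let Assumption 1 hold, $1\le q\le2$ and $p\in(0,1)$. A first decision $x_0$ extends to a policy satisfying (3) if and only if it extends to a policy satisfying (4) with $\rho=\sqrt{p/(1-p)}$. Furthermore,*

$$\min_{\text{policies }x}\ \sup_{\mathbb P\in\mathcal A_q}\mathbb P[f(x(\delta),\delta)<\alpha]=\frac1{1+\theta^2}, \tag{11}$$

*where $\theta\in[0,\infty]$ is the supremum of the radii for which (4) has a solution, and $\theta=0$ if there is none. For $q=1$, the same statements hold with $\mathcal A_1$ replaced by the martingale difference laws with $\mathbb E|\delta|^2\le1$.*

*Proof* If a policy fails at some $y$ with $\|y\|_q<\rho$, Lemma 3 gives a law under which it fails with probability greater than $1/(1+\rho^2)=1-p$. Thus (3) implies (4).

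Conversely, suppose (4) holds, and take $x^*$ and $a$ from Theorem 1. Under every law in $\mathcal A_q$, the variable $a(\delta)^\top\delta$ has mean zero and variance at most one. By (6) and Cantelli's inequality, $x^*$ fails with probability at most $1/(1+\rho^2)$.

The first argument, applied to every $\rho>\theta$, gives the lower bound in (11). The upper bound is trivial if $\theta=0$. Otherwise, choose $x_0$ maximizing the upper semicontinuous function $D_0$. Then $D_0(x_0)\ge\theta$ by Step 2, and (10) with Cantelli's inequality gives the upper bound. If $\theta=\infty$, (10) shows that $x^*$ never fails.

The set in the last assertion lies in $\mathcal A_1$ by Lemma 1 and contains the laws of Lemma 3, so the same proof applies to it. □

Hence the two formulations have the same optimal value when one optimizes $\alpha$, a first-stage cost, or both. The case $q=2$ gives the ellipsoid (2). The case $q=1$ matches martingales of bounded total variance with the budget $\sum_t|y_t|<\sqrt r$. The range of $q$ cannot be enlarged, since $\mathcal A_q=\mathcal A_2$ for $q>2$.

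The passage from $x$ to $x^*$ is necessary, because (4) says nothing about a policy outside the ball. For example, take $N=1$, $x_1\in\{0,1\}$, $f=x_1$ and $\alpha=1$. The policy that chooses $1$ only inside the ball satisfies (4). If $n\ge r$, it fails surely when $\delta$ is uniform on $\{\pm1\}^n$.

### 3.3 Tractability of Adaptive Routing

For a route fixed in advance with independent arc costs, mean–standard deviation objectives admit approximation schemes [17]. The next theorem treats the fully adaptive problem of Example 2.

**Theorem 4** *In Example 2, let $p$ and the data be rational. Assume that $\mu_e\ge0$ and that $\sum_e\mu_e\ge1$ along every path from $v_0$ to $V_N$. Let $z^*$ be the infimum of the targets $z$ for which some policy satisfies*

$$\inf_{\mathbb P\in\mathcal A_2}\mathbb P[\text{total cost}\le z]\ge p.$$

*For $\varepsilon\in(0,1)$, a target $z\le(1+\varepsilon)z^*$ and a policy meeting it can be computed in time polynomial in the input length and $1/\varepsilon$.*

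*Proof* See Appendix C. □

The policy stores at each node a short list of pairs that play the roles of a mean and a standard deviation. At each step it maximizes a safety-first ratio in the sense of Roy [19].

## 4 Multi-Stage Probabilistic Envelope Constraint

A probabilistic envelope constraint [23] controls all levels of violation at once. If $\tau(\rho)$ is the violation allowed at confidence $\rho^2/(1+\rho^2)$, its multi-stage form is

$$\sup_{\mathbb P\in\mathcal A_2}\mathbb P[f(x(\delta),\delta)<\alpha-\tau(\rho)]\le\frac1{1+\rho^2}\quad\text{for all }\rho\ge0. \tag{12}$$

For static decisions, and under regularity conditions on $\tau$, Yang and Xu [24, Theorem 3] identify the envelope constraint with the comprehensive robust constraint. The latter now reads

$$f(x(y),y)\ge\alpha-\tau(|y|)\quad\text{for all }y. \tag{13}$$

Given (13), Theorem 3 supplies a suitable policy for each level separately. In general, no single policy serves all levels.

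**Theorem 5** *Let $\tau:[0,\infty)\to[0,\infty)$ be strictly increasing. There is a problem with two scalar observations, one binary decision between them, and $f(x,\cdot)$ convex and piecewise affine, such that some policy satisfies (13) but none satisfies (12).*

*Proof* Being monotone, $\tau$ is differentiable at some $R>2$. Hence there is $K>0$ with $\tau(s)\ge\tau(R)-K(R-s)_+$ for all $s\ge0$. Put

$$w=\frac1R\big(2,\sqrt{R^2-4}\big),\qquad\kappa=\frac{\tau(R)-\tau(2)}3>0.$$

Let $\alpha=0$, and let the loss $L=-f$ of the two decisions $A$ and $B$ be

$$L_A(y)=\tau(2),\qquad L_B(y)=\tau(R)-K(R-w^\top y)_++\kappa(y_1-2).$$

Choosing $A$ when $y_1>2$ and $B$ otherwise satisfies (13), because $w^\top y\le|y|$.

Suppose that a policy satisfies (12). By Lemma 3,

$$L(x(y),y)\le\tau(\rho)\quad\text{whenever }|y|<\rho. \tag{14}$$

Let $s=2+\eta$ with $\eta>0$ small. The point with $y_1=s$ and $w^\top y=R$ has $|y|=R+O(\eta^2)$ and $L_B(y)=\tau(R)+\kappa\eta$. Since $\tau(|y|+\eta^2)=\tau(R)+O(\eta^2)$, condition (14) forces the decision $A$ at $y_1=s$. Applied to $y=(-1/s,0)$ and $\rho=1$, it forces the decision $B$ at $y_1=-1/s$.

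Define $c>0$ by $w^\top(-1/2,c)=R$. Let $\delta_1$ and $\delta_2$ be independent, with mean zero and variance one, supported on $\{s,-1/s\}$ and $\{c,-1/c\}$ respectively. Since $L_B(-1/s,c)=\tau(R)-\kappa(2+1/s)>\tau(2)$,

$$\mathbb P[L\ge\tau(2)]\ge\frac1{1+s^2}+\frac{s^2}{(1+s^2)(1+c^2)}.$$

For small $\eta$ this exceeds $1/5$. But (12), with $\rho\uparrow2$, bounds the same probability by $1/5$. □

## 5 Chance Constraints: Other Distributional Information

We now keep $q=2$ and vary what is known about $\delta$.

### 5.1 Conditional Moments, Sub-Gaussian and Spherical Laws

Since (6) holds for every path, one policy obtains several classical single-stage guarantees [3, 10] at the same time.

**Corollary 1** *Let Assumption 1 hold, and let (4) be solvable with $q=2$. The policy $x^*$ constructed in Theorem 1 fails with probability at most*

1. *$1/(1+\rho^2)$, if every $\delta_t$ has conditional mean zero and conditional covariance at most $I$;*
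2. *$e^{-\rho^2/2}$, if $\mathbb E[e^{w^\top\delta_t}\mid\delta_{<t}]\le e^{|w|^2/2}$ for all $w$ and $t$;*
3. *$\mathbb P[\zeta\ge\rho]$, if $\delta$ is spherically symmetric and $\zeta$ is its last coordinate.*

*In particular, for standard Gaussian $\delta$ the bound is the standard normal tail at $\rho$.*

*Proof* Part 1 follows from Lemma 1 and Cantelli's inequality.

For part 2, successive conditioning gives $\mathbb E\exp(\rho\,a^\top\delta-\rho^2\sum_t|a_t|^2/2)\le1$. Since $\sum_t|a_t|^2=1$, Markov's inequality applies.

For part 3, note that $\delta_{\ge t}$ is spherically symmetric given $\delta_{<t}$. Every unit linear form in $\delta_{\ge t}$, with coefficients depending on $\delta_{<t}$, thus has the same conditional law as $\zeta$. This applies to $M_{N-1}=u_N^\top\delta_N$ in (9). If $M_t$ has the conditional law of $\zeta$ given $\delta_{\le t}$, then, given $\delta_{<t}$, the variable $M_{t-1}$ has the law of the unit form $u_t^\top\delta_t+\beta_t\zeta$, and hence of $\zeta$. By induction, $a^\top\delta=M_0$ has the law of $\zeta$. □

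For the smaller ambiguity set in part 1, the robust constraint is sufficient but not necessary. For instance, with $N\ge2$ scalar stages, the failure set $\{y_t>\rho/\sqrt N\text{ for all }t\}$ is at distance $\rho$ from the origin. By conditional Cantelli bounds, its probability is at most $(1+\rho^2/N)^{-N}<1/(1+\rho^2)$.

### 5.2 Unconditional Mean and Covariance

It is natural to ask whether $\mathcal A_2$ can be replaced by the set $(0,I)$ used in (1). It cannot, even if the martingale property is retained.

**Theorem 6** *For every $\rho>0$ and $\eta\in(0,1)$, there is a problem with $N=2$, finite $\mathbb X$ and $f$ affine in $\delta$ such that (4) is solvable with $q=2$, yet every policy fails with probability at least $(1-\eta)^3$ under some martingale difference law with covariance $I$.*

*Proof* Choose an integer $k\ge16\rho^2/\eta$ and $K>0$ with $K^2\ge8k\rho^2/\eta$. Let $n_1=n_2=2k$ and $\alpha=0$. The only decision is $x_1=j\in\{1,\dots,2k\}$, and

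$$f(j,y)=\rho-y_{2,j}-K(y_{1,j}-\bar y_1),$$

where $\bar y_1$ is the average of the coordinates of $y_1$. Choosing $j$ with $y_{1,j}\le\bar y_1$ solves (4).

Fix a policy. For a set $S$ of $k$ indices, let $w_S$ equal $2\rho/K$ on $S$ and $-2\rho/K$ elsewhere. Let $\xi$ and $\xi'$ be independent, each equal to $1$ with probability $1-\eta$ and to $-(1-\eta)/\eta$ otherwise. They have mean zero and variance at most $1/\eta$.

If $x_1(w_S)\in S$ for some $S$, take $\delta_1=\xi w_S$ and $\delta_2=0$. Then $f=-\rho$ when $\xi=1$.

Otherwise, $x_1(w_S)$ takes more than $k$ values as $S$ varies, since no $S$ can contain all of them. Choose $S_1,\dots,S_k$ with distinct responses $j_1,\dots,j_k$. With $i$ uniform on $\{1,\dots,k\}$ and independent of $(\xi,\xi')$, take

$$\delta_1=\xi w_{S_i},\qquad\delta_2=4\rho\,\xi'e_{j_i}.$$

Then $f=-\rho$ when $\xi=\xi'=1$.

In both cases we have martingale differences with $\mathbb E|\delta_1|^2\le8k\rho^2/(K^2\eta)\le1$ and $\mathbb E[\delta_2\delta_2^\top]\preceq16\rho^2I/(k\eta)\preceq I$. Their covariance $\Gamma$ is therefore block diagonal and at most $I$. Mixing in, with weight $\eta$, the centered Gaussian law with covariance $(I-(1-\eta)\Gamma)/\eta$ makes the covariance exactly $I$ and preserves the martingale property. □

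## 6 Multi-Stage Joint Chance Constraint

A static decision that satisfies $m$ quasi-convex constraints on the ball of radius $\rho$ violates one of them with probability at most $m/(1+\rho^2)$, by (2) and the union bound. For policies, no dimension-free bound exists even when $m=2$.

**Theorem 7** *For every $\rho>0$, there is a problem with $N=1$, finite $\mathbb X$ and two constraints affine in $\delta$ such that some policy satisfies both on the ball of radius $\rho$, while every policy almost surely violates one of them when $\delta$ is uniform on $\{\pm1\}^n$.*

*Proof* Take $n>\rho^2$. Every point of the closed ball lies on a hyperplane that misses the finite set $\{\pm1\}^n$. It therefore lies in the interior of a closed slab that misses this set. Finitely many such slabs cover the ball. Let $x_1$ select one of them, and let the two constraints require that $\delta$ lie in the selected slab. □

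## 7 Conclusion

For one quasi-convex constraint and a fixed compact decision set, the equivalence between distributionally robust chance constraints and robust optimization extends to fully adaptive decisions with no increase in the radius. The extension requires the moment conditions to hold for predictable linear forms. It also requires a suitable choice of policy outside the uncertainty set. It rests on a separation theorem which, among symmetric norms with at least three scalar stages, holds only for $\ell_q$. The equivalence does not extend to strictly increasing envelopes, unconditional moments or joint constraints. We leave open the problem of finding a tractable exact counterpart of the multi-stage envelope constraint (12).

## Appendices

### A Proof of Lemma 1

Taking weights with one non-zero block shows that the first condition in (5) is equivalent to $\mathbb E[\delta_t\mid\delta_{<t}]=0$ for all $t$. Under this condition the cross terms vanish, and

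$$\mathbb E[(a^\top\delta)^2]\le\mathbb E\sum_t\lambda_t|a_t|^2. \tag{15}$$

Equality holds when each $a_t$ is a multiple of a measurably chosen leading eigenvector. For $q=1$ the only restriction is $|a_t|\le1$, which proves part 1.

Let $q\ge2$, so that $\|a\|_2\le\|a\|_{q^*}\le1$. If the martingale $h$ exists, the right side of (15) is at most

$$\mathbb E\sum_th_t|a_t|^2=\mathbb E\Big[h_N\sum_t|a_t|^2\Big]\le1.$$

Conversely, take a law in $\mathcal A_q$ and form the Snell envelope

$$H_N=\lambda_N,\qquad H_t=\max\{\lambda_t,\ \mathbb E[H_{t+1}\mid\delta_{<t}]\}.$$

If $T$ is the first $t$ with $H_t=\lambda_t$, then $H_1=\mathbb E\lambda_T$. Let $a_T$ be a unit leading eigenvector and let the other blocks vanish. This weight is predictable, so $H_1\le1$ by (5). The martingale

$$h_t=1+\sum_{s<t}\big(H_{s+1}-\mathbb E[H_{s+1}\mid\delta_{<s}]\big)$$

then satisfies $h_t\ge H_1+\sum_{s<t}(H_{s+1}-H_s)=H_t\ge\lambda_t$. This proves part 2 and the last assertion. □

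### B Proof of Theorem 2

Sufficiency is Theorem 1. For necessity, normalize $\|e_1\|=1$ and let $B$ be the closed unit ball. For $z\in\mathbb R^{N-1}\setminus\{0\}$ and $|s|<1$, put

$$R_z(s)=\max\{\lambda:(s,\lambda z)\in B\}.$$

This function is positive and concave. We show that its logarithmic derivative does not depend on $z$.

Fix $z_+,z_-$ and a point $s$ at which both $R_{z_\pm}$ are differentiable. Let $P_\pm=(s,R_{z_\pm}(s)z_\pm)$, and choose $\ell_\pm$ of dual norm one with $\ell_\pm^\top P_\pm=1$. Consider the problem with $\alpha=0$, a single decision $x_1\in\{+,-\}$, and

$$f(\pm,y)=1-\ell_\pm^\top y\pm K(y_1-s),\qquad K=\frac3{1-|s|}.$$

Choosing $+$ exactly when $y_1\ge s$ is safe on $B$. By hypothesis, there are $x^*$ and $a$ satisfying (6) with $\rho=1$. In particular, $x^*$ is safe on the interior of $B$. Note that $a_1$ is a constant.

For $0<\eta<1$, the point $y=(1-\eta)P_-+\eta e_1$ belongs to $B$ and satisfies

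$$f(-,y)\le2\eta-K\eta(1-s)<0.$$

Slightly shrinking its last $N-1$ coordinates moves it into the interior of $B$ and preserves this inequality. Hence $x_1^*=+$ for all $y_1\in(s,1)$. The same argument with $P_+$ and $-e_1$ gives $x_1^*=-$ for all $y_1\in(-1,s)$.

Next, $x^*$ fails at points arbitrarily close to $P_+$. Indeed, $f(+,P_+)=0$ and $\ell_+^\top(P_+-se_1)\ge1-|s|>0$. So we may slightly stretch the last $N-1$ coordinates of $P_+$ and then increase the first by a much smaller amount. Let $(a_1,w)$ be a limit point of the weights along such failure points. It has dual norm at most one, and (6) gives $(a_1,w)^\top P_+=1$. Thus the function

$$s'\mapsto a_1s'+R_{z_+}(s')\,w^\top z_+$$

attains its maximum value $1$ at $s'=s$. Differentiating, and repeating the argument for $P_-$, we obtain

$$\frac{R'_{z_+}(s)}{R_{z_+}(s)}=-\frac{a_1}{1-a_1s}=\frac{R'_{z_-}(s)}{R_{z_-}(s)}.$$

The outer terms agree for all but countably many $s$, so the locally Lipschitz ratio $R_{z_+}/R_{z_-}$ is constant. Since $R_z(0)=1/\|(0,z)\|$, the function $R_z$ depends on $z$ only through $\|(0,z)\|$. Therefore

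$$\|(s,z)\|=F(|s|,\|(0,z)\|),\qquad F(b,c)\triangleq\|(b,c,0,\dots,0)\|. \tag{16}$$

The function $F$ on $[0,\infty)^2$ is positively homogeneous, non-decreasing and symmetric, with $F(0,1)=1$. As $N\ge3$, identity (16) and permutation invariance also make it associative. By Bohnenblust's theorem [8], a function with these properties is either $\max\{b,c\}$ or $(b^q+c^q)^{1/q}$ for some $q>0$. Convexity gives $q\ge1$, and iterating (16) completes the proof. □

### C Proof of Theorem 4

Let $\rho=\sqrt{p/(1-p)}$ and $\eta=\varepsilon/(8N)$, with $\varepsilon$ rational. Put $\bar\kappa=N(\bar g+1)$, where $\bar g$ is an integer bound on all $|g_e|$. We use the grid $s_j=(\eta/\bar\kappa)(1+\eta)^j$, $j\ge0$, stopped at the first point that is at least $\rho$. Its size is polynomial.

*The lists.* Each node $v$ receives a list $\mathcal L_v$ of non-negative pairs $(m,\kappa)$, and we write

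$$C_v(s)=\min_{(m,\kappa)\in\mathcal L_v}(m+\kappa s).$$

Terminal nodes receive $\{(0,0)\}$. At another node $v$, let $i$ range over all combinations of an arc $(v,w)$, with data $(\mu_i,g_i)$, and a pair $(m_i,\kappa_i)\in\mathcal L_w$. For a probability vector $\pi$, define

$$m(\pi)=\sum_i\pi_i(\mu_i+m_i),\qquad\kappa(\pi)=\Big|\sum_i\pi_i(g_i,\kappa_i)\Big|,\qquad H_v(s)=\min_\pi\,[m(\pi)+s\kappa(\pi)].$$

For each grid point $s_j$, solve this convex program to accuracy $\eta/2$, which takes polynomial time [14]. Round $m(\pi)$ and $\kappa(\pi)$ upward at a fixed precision, each by at most $\eta/(2+2\max_js_j)$, so that the second component is positive. Store the resulting pair in $\mathcal L_v$. It satisfies $m+s_j\kappa\le H_v(s_j)+\eta$.

Each list has at most one pair per grid point, and all stored numbers have polynomial length. By induction over the layers, $\kappa(\pi)\le\bar\kappa$, so $H_v$ is non-decreasing and $\bar\kappa$-Lipschitz. Comparing $s$ with the preceding grid point, or with $s_0$ if $s<s_0$, gives

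$$C_v(s)\le(1+\eta)(H_v(s)+2\eta),\qquad0\le s\le\rho. \tag{17}$$

Finally, select $(m,\kappa)\in\mathcal L_{v_0}$ and a rational $z$ with $m+\kappa\rho\le z\le C_{v_0}(\rho)+\eta$.

*The policy.* Let $b_t$ be $z$ minus the cost paid up to stage $t$. At a stage $t<N$, select an index $i$ maximizing

$$\frac{b_{t-1}-\mu_i-g_i^\top y_t-m_i}{\kappa_i}, \tag{18}$$

and follow its arc. At stage $N$, take a cheapest arc. Ties are broken by a fixed order.

*Feasibility.* Let $(m,\kappa)$ be the pair selected just before stage $t$, and let $\pi$ be the probability vector that produced it. Set $(u_t,\beta_t)=\kappa^{-1}\sum_i\pi_i(g_i,\kappa_i)$, and define $a$ and $M_t$ by (9). The weight $a$ is predictable, and $\|a\|_2\le1$ because $|u_t|^2+\beta_t^2\le1$.

On a path with $b_N<0$, we claim that at each stage $t$,

$$b_{t-1}\le\mu_i+g_i^\top y_t+m_i+\kappa_iM_t\quad\text{for all }i. \tag{19}$$

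For $t=N$, this holds because even the cheapest arc exceeds the remaining budget. Averaging (19) with weights $\pi$ gives $b_{t-1}\le m+\kappa M_{t-1}$. For $t>1$, this says that the largest ratio (18) at stage $t-1$ is at most $M_{t-1}$, which is (19) at that stage. For $t=1$, it gives $a^\top y=M_0\ge(z-m)/\kappa\ge\rho$. By (5) and Cantelli's inequality, the policy meets the target with probability at least $p$.

*Near-optimality.* We claim that from a node $v$ with $k$ stages remaining, for $0\le s\le\rho$, every policy pays at least $(1+\eta)^{-k}C_v(s)-2k\eta$ on some continuation of norm at most $s$. This is trivial for $k=0$. For $k\ge1$, the minimax theorem gives

$$H_v(s)=\max_{|y|^2+s'^2\le s^2,\ s'\ge0}\ \min_{e=(v,w)}\big[\mu_e+g_e^\top y+C_w(s')\big].$$

Take a maximizer $(y,s')$ and put $\lambda=(1+\eta)^{1-k}\le1$. Reveal $\lambda y$, and apply the induction hypothesis with radius $s'$ at the node that the policy chooses. Since $\mu_e\ge0$, the total payment is at least $\lambda H_v(s)-2(k-1)\eta$. Inequality (17) now proves the claim.

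By Lemma 3, a policy meeting the chance constraint respects its target whenever $|y|<\rho$. Taking $y=0$ gives $z^*\ge1$. Letting $s\uparrow\rho$ in the claim gives $C_{v_0}(\rho)\le(1+\eta)^N(z^*+2N\eta)$. Hence

$$z\le(1+\eta)^N(1+3N\eta)\,z^*\le e^{\varepsilon/2}z^*\le(1+\varepsilon)z^*.\qquad\square$$
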